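\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{cor}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{rem}{Remark}[section]
\newtheorem{exa}{Example}[section]
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\XX}{\mathcal X}
\newcommand{\HH}{\mathcal H}
\newcommand{\sgn}{\operatorname{sgn}}

\title[Kantorovich distance via condensation]{Kantorovich Distance via Condensation:\\ Closed Forms for Images and Planar Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
On a tree, the Kantorovich distance is an explicit function of the cumulative imbalance of mass. We show that explicit formulas persist in two dimensions. For two images of size $p\times p$ and the grid metric, the distance is obtained exactly by applying a fixed local recurrence, the max-plus form of Dodgson condensation, to the bivariate cumulative imbalance. The formula uses $O(p^3)$ additions, subtractions and maxima, has no branching, and holds for all real masses. Read backwards, it gives a Kantorovich potential, from which an optimal spanning tree follows.

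More generally, we prove that optimal transport on a planar graph with integer weights obeys series, parallel and star--triangle rules. This yields a closed form of length $O(A^{3/2})$, where $A$ is the sum of the squared perimeters of the faces. Finally, we obtain a closed form for the quadratic Wasserstein distance between images. As a by-product, this distance and an optimal plan can be computed exactly in almost-linear time when the masses have polynomial precision.
\end{abstract}

\maketitle

\section{Introduction}

This paper is concerned with explicit formulas for optimal transport (OT) on a weighted graph $G$. Such a formula is classical when $G$ is a tree \cite{EM}. For a general graph, Montrucchio and Pistone \cite{MP} showed that the Kantorovich distance is the smallest value of the tree formula over all spanning trees. Bigot and Fredes \cite{BF} then described a potential and an optimal plan through the cumulative imbalance of mass along an optimal tree, in analogy with the real line.

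That tree depends on the measures and has to be searched for. In \cite{BF} this is done by simulated annealing, with $10^8$ iterations reported for images of size $14\times14$. Chung and Robertson \cite{CR} use steepest descent, with a bound that depends on the granularity of the masses. We show that on images, and on planar graphs with integer weights, the search can be dispensed with: one fixed formula gives the distance for all pairs of measures.

\subsection{Kantorovich distance and closed forms}

Let $G=(\XX,\mathcal E_G,w)$ be a connected simple graph with $N\ge2$ vertices, positive weights $w$ and shortest-path metric $d_G$. For $\xi:\XX\to\R$ with zero sum, set
\[
\|\xi\|_G=\max\Big\{\sum_{x\in\XX}\xi(x)u(x)\;:\;u\text{ is $1$-Lipschitz for }d_G\Big\}.
\]
By duality, the Kantorovich distance between two probability measures is $K_{d_G}(\mu,\nu)=\|\mu-\nu\|_G$. On a tree $T$,
\begin{equation}\label{eq:tree}
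\|\xi\|_T=\sum_{e\in\mathcal E_T}w(e)\,|\Xi_T(e)|,
\end{equation}
where $\Xi_T(e)$ is the sum of $\xi$ on one side of $e$. The next definition isolates the feature of \eqref{eq:tree} that we wish to keep.

\begin{definition}
A \emph{closed form of length $s$} is a fixed sequence of $s$ instructions. Each instruction forms the sum, the difference or the maximum of two quantities, which are inputs or results of earlier instructions. The sequence may depend on the weighted graph, but not on the measures.
\end{definition}

Thus \eqref{eq:tree} has length $O(N)$ for unit weights. On a grid, the minimum over spanning trees has exponentially many terms.

\subsection{Main contributions}

\subsubsection{A cumulative formula for images}
For an integer $r\ge0$, let
\[
\Lambda_r=\Z^2+(\tfrac r2,\tfrac r2),\qquad S_r=\{z\in\Lambda_r:|z|_\infty\le \tfrac r2\},\qquad \alpha=(\tfrac12,\tfrac12),\quad\beta=(\tfrac12,-\tfrac12).
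\]
The lattice $\Lambda_r$ depends only on the parity of $r$. Let $G$ be the $p\times p$ grid with unit weights, and put $n=p-1$. We center the grid at the origin, so that $\XX=S_n$ and $d_G(x,y)=|x-y|_1$. For $z\in\Lambda_{n+1}$, define the bivariate cumulative imbalance
\begin{equation}\label{eq:Xi}
\Xi(z)=\sum_{x<z}\xi(x)+\sum_{x>z}\xi(x),
\end{equation}
where $x<z$ means $x_1<z_1$ and $x_2<z_2$. Starting from $D_0=0$ and $D_1=\Xi$, define $D_k:\Lambda_{n+k}\to\R$ by
\begin{equation}\label{eq:rec}
D_{k+1}(z)=\max\big\{D_k(z+\alpha)+D_k(z-\alpha),\;D_k(z+\beta)+D_k(z-\beta)\big\}-D_{k-1}(z).
\end{equation}
Our first result (Theorem \ref{thm:grid}) is that, for $\xi=\mu-\nu$,
\[
K_{d_G}(\mu,\nu)=D_{3n}(0).
\]
No assumption is made on the measures. The formula takes fewer than $9n^3$ evaluations of \eqref{eq:rec}, in fewer than $3n$ parallel rounds. For $p=14$ there are $19\,019$ evaluations. A potential and an optimal spanning tree follow in $O(p^3)$ further operations (Section \ref{sec:tree}).

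\subsubsection{Series, parallel and star--triangle rules for planar transport}
We show that planar OT can be simplified by the same local moves as an electrical network. Consequently, every plane graph with integer weights has a closed form of length $O(A^{3/2})$, where $A$ is the sum of the squared perimeters of its faces (Theorem \ref{thm:planar}). For meshes with bounded weights and bounded face degrees this is $O(N^{3/2})$, the cost of Gaussian elimination by nested dissection.

\subsubsection{The quadratic cost}
We prove that the squared $2$-Wasserstein distance between two images equals, up to an explicit linear term, a Kantorovich distance on a larger grid (Theorem \ref{thm:quad}). It is therefore also given by \eqref{eq:rec}, with length $O(N^3)$. The same proof leads to an exact algorithm in time $N^{1+o(1)}$ for masses of polynomial precision (Corollary \ref{cor:fast}). The best earlier bound known to us is $N^{3/2+o(1)}$, which results from the three-layer network of \cite{ABGV} and the flow algorithm of \cite{CKL}.

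\subsubsection{Relation to earlier work}
Besides trees, explicit formulas are known for cycles and some other special graphs \cite{CM,MP}. On the grid, the standard exact method is a simplex search over spanning trees \cite{LO}. For real masses, Orlin's algorithm \cite{Orlin} takes $N^2$ operations up to logarithmic factors. A reformulation as planar matching allows the $O(N^{3/2}\log N)$ algorithm of Lipton and Tarjan \cite{LT}. For masses of polynomial precision, interior point methods run in nearly linear time \cite{Dong,NL}, which is asymptotically faster than our formula. All these algorithms branch on the data.

Closed forms in our sense are also called $(\max,+,-)$-circuits. Hertrich and Sering \cite{HS} constructed them for maximum flow, and asked about assignment and minimum-cost flow. A recent preprint \cite{VEF} derives circuits of polynomial length from efficient optimization, in particular for assignment and matching. Our contribution is therefore not polynomial length as such, but an explicit local formula and the exponent $3/2$.

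The tools come from the theory of dimers. Recurrence \eqref{eq:rec} is the tropical octahedron recurrence \cite{Speyer}. Proposition \ref{prop:cond} is the max-plus form of the Robbins--Rumsey expansion of Dodgson condensation \cite{RR}, and our proof of it is a zero-temperature version of domino shuffling \cite{EKLP,Propp}. The toggle of Section \ref{sec:ops} is a tropical cluster mutation, and the idea of composing such mutations into a star--triangle move appears in \cite{KP}. Tropicalizing subtraction-free identities to obtain circuits was proposed in \cite{FGK}. To our knowledge, the resulting formulas for OT are new.

\subsection{Organization of the paper}
Section \ref{sec:tools} relates condensation to Lipschitz functions and introduces the local operations. The three closed forms are established in Section \ref{sec:results}. Section \ref{sec:algo} treats potentials, spanning trees and the fast algorithm for the quadratic cost. Section \ref{sec:concl} lists what remains open.

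\section{A connection between Lipschitz functions and condensation}\label{sec:tools}

We write $m^+=\max(m,0)$ and $m^-=\max(-m,0)$. On the lattices $\Lambda_r$, ``Lipschitz'' means $1$-Lipschitz for $|\cdot|_1$. We use McShane's theorem freely: a real $1$-Lipschitz function on a subset of a metric space has a $1$-Lipschitz extension to the whole space.

\subsection{Interlacing functions}
For a function $g$ on $\Lambda_r$, define functions on $\Lambda_{r+1}$ by
\[
\sigma_\alpha g(z)=g(z+\alpha)+g(z-\alpha),\qquad \sigma_\beta g(z)=g(z+\beta)+g(z-\beta),\qquad \Delta g=\sigma_\alpha g-\sigma_\beta g.
\]
Thus $\Delta$ is the mixed second difference. These operators commute. Each can be moved from one factor to the other in a sum $\sum_z g(z)h(z)$ when one of the two functions has finite support. Put
\[
b_r(z)=\sgn(z_1z_2)\min\{|z_1|,|z_2|,\tfrac r2\},\qquad c_r(t)=\tfrac12\big(|t+\tfrac r2|-|t-\tfrac r2|\big).
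\]
The function $b_r$ is Lipschitz, and $b_r(z)=c_r(z_2)$ when $z_1\ge r/2$. The maps $z\mapsto -z$ and $(z_1,z_2)\mapsto(z_2,z_1)$ preserve $b_r$, $\{\pm\alpha\}$ and $\{\pm\beta\}$. These are the symmetries invoked below.

\begin{definition}
Let $\HH_r$ be the set of Lipschitz functions on $\Lambda_r$ that equal $b_r$ wherever $|z|_\infty\ge r/2$. For $g$ on $\Lambda_{r+1}$ and $h$ on $\Lambda_r$, write $g\succ h$ if
\[
g(z)-h(z\pm\alpha)\le\tfrac12\quad\text{and}\quad h(z\pm\beta)-g(z)\le\tfrac12\qquad\text{for all }z\in\Lambda_{r+1}.
\]
\end{definition}

Note that $\HH_0=\{0\}$, $\HH_1=\{b_1\}$ and $b_1\succ0$. The vectors $\pm\alpha\pm\beta$ are the four unit vectors. Adding one inequality of each kind therefore shows that $g\succ h$ forces both $g$ and $h$ to be Lipschitz.

\begin{lem}\label{lem:inter}
Let $r\ge1$ and $h\in\HH_r$. For $z\in\Lambda_{r+1}$, the intervals
\begin{align*}
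I^\uparrow(z)&=\big[\max h(z\pm\beta)-\tfrac12,\ \min h(z\pm\alpha)+\tfrac12\big],\\
I^\downarrow(z)&=\big[\max h(z\pm\alpha)-\tfrac12,\ \min h(z\pm\beta)+\tfrac12\big]
\end{align*}
are nonempty. Moreover:
\begin{itemize}
\item[(i)] Outside $S_{r-1}$ we have $\sigma_\alpha h=\sigma_\beta h=b_{r+1}+b_{r-1}$, and hence $\Delta h=0$.
\item[(ii)] The functions $g\in\HH_{r+1}$ with $g\succ h$ are exactly those with $g(z)\in I^\uparrow(z)$ on $S_{r-1}$ and $g=b_{r+1}$ elsewhere.
\item[(iii)] The functions $g'\in\HH_{r-1}$ with $h\succ g'$ are exactly those with $g'(z)\in I^\downarrow(z)$ on $S_{r-1}$ and $g'=b_{r-1}$ elsewhere.
\end{itemize}
\end{lem}

\begin{proof}
The intervals are nonempty because each point $z\pm\alpha$ is adjacent to each point $z\pm\beta$.

Let $z\notin S_{r-1}$. By symmetry, assume $z_1\ge(r+1)/2$. The pairs $h(z\pm\alpha)$ and $h(z\pm\beta)$ then both consist of the values $c_r(z_2\pm\frac12)$, and $b_{r\pm1}(z)=c_{r\pm1}(z_2)$. The formula for $c_r$ gives
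\[
c_r(t+\tfrac12)+c_r(t-\tfrac12)=c_{r+1}(t)+c_{r-1}(t),
\]
which proves (i). Each term on the left shares one of its two absolute values with each term on the right, and the other two absolute values differ by at most $1$. So the terms differ by at most $\frac12$, and both intervals contain $b_{r+1}(z)$ and $b_{r-1}(z)$.

The relation $g\succ h$ says that $g(z)\in I^\uparrow(z)$ everywhere, and it implies that $g$ is Lipschitz. This proves (ii). Similarly, $h\succ g'$ says that $g'(z)\in I^\downarrow(z)$ everywhere. For (iii), it remains to check that $I^\downarrow(z)=\{b_{r-1}(z)\}$ when $|z|_\infty=(r-1)/2$. By symmetry, assume $z_1=(r-1)/2$. Then $h(z+\alpha)=z_2+\frac12$ and $h(z+\beta)=z_2-\frac12$. The interval thus reduces to the point $z_2=b_{r-1}(z)$.
\end{proof}

\subsection{The condensation identity}
When $\Delta g$ has finite support, set $[g,D]=\frac12\sum_z\Delta g(z)D(z)$.

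\begin{prop}\label{prop:cond}
Let $R\ge1$. Let $D_0=0$ on $\Lambda_R$, let $D_1$ be any function on $\Lambda_{R+1}$, and define $D_k$ by \eqref{eq:rec}. Then
\[
D_R(0)=\max_{g\in\HH_R}[g,D_1].
\]
A maximizer $h_R$ is obtained as follows. Start from $h_1=b_1$. For $1\le r<R$, let $h_{r+1}=b_{r+1}$ outside $S_{r-1}$, and for $z\in S_{r-1}$ let
\begin{equation}\label{eq:back}
h_{r+1}(z)=\begin{cases}\min h_r(z\pm\alpha)+\frac12&\text{if }\Delta D_{R-r}(z)\ge0,\\[2pt] \max h_r(z\pm\beta)-\frac12&\text{otherwise.}\end{cases}
\end{equation}
\end{prop}

\begin{proof}
For $1\le k\le R$ and $r=R-k$, put
\[
V_k=\max\big\{[g,D_k]-[h,D_{k-1}]\;:\;g\in\HH_{r+1},\ h\in\HH_r,\ g\succ h\big\}.
\]
By Lemma \ref{lem:inter}(iii), every $g\in\HH_R$ admits some $h\in\HH_{R-1}$ with $g\succ h$. Hence $V_1=\max_{g\in\HH_R}[g,D_1]$. Since $\Delta b_1=2\delta_0$, we have $V_R=D_R(0)$. We show that $V_k=V_{k+1}$ for $k<R$.

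Fix $h\in\HH_r$ and let $m=\Delta D_k$. Increasing a value $g(z)$ by $t$ increases $[g,D_k]$ by $t\,m(z)/2$. By Lemma \ref{lem:inter}, we can therefore optimize point by point on $S_{r-1}$:
\begin{itemize}
\item A function $g\in\HH_{r+1}$ with $g\succ h$ that maximizes $[g,D_k]$ is obtained by taking the upper end of $I^\uparrow(z)$ where $m(z)\ge0$, and the lower end elsewhere.
\item A function $g'\in\HH_{r-1}$ with $h\succ g'$ that minimizes $[g',D_k]$ is obtained by taking the lower end of $I^\downarrow(z)$ where $m(z)\ge0$, and the upper end elsewhere.
\end{itemize}
The minimum and the maximum of two numbers add up to their sum. So $g+g'$ equals $\sigma_\alpha h$ where $m\ge0$, and $\sigma_\beta h$ where $m<0$. By Lemma \ref{lem:inter}(i), this also holds outside $S_{r-1}$. Thus $g+g'=\sigma_\beta h+\mathbf 1_{\{m\ge0\}}\Delta h$. As $\Delta h$ has finite support,
\[
[g,D_k]+[g',D_k]=[h,\sigma_\beta D_k+m^+]=\big[h,\max\{\sigma_\alpha D_k,\sigma_\beta D_k\}\big]=[h,D_{k+1}+D_{k-1}].
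\]
Equivalently,
\[
[g,D_k]-[h,D_{k-1}]=[h,D_{k+1}]-[g',D_k].
\]
Maximizing over $h$ gives $V_k=V_{k+1}$. The identity also shows that if $h$ is the first member of a pair attaining $V_{k+1}$, then $(g,h)$ attains $V_k$. This proves the statement about \eqref{eq:back} by induction.
\end{proof}

\subsection{Two elementary operations}\label{sec:ops}
We now extract the local step of the preceding proof. A \emph{term} is a real variable plus an integer constant. A \emph{system} is a finite list of inequalities between terms. Commas indicate that all combinations hold, so $a,a'\le b,b'$ stands for four inequalities.

Consider the problem of maximizing an affine objective over the solutions of a system. Let $z$ be a variable whose coefficient in the objective is $m$. Let $a,a',b,b'$ be terms not involving $z$.

\smallskip
\noindent\emph{Elimination.} Suppose that the only inequalities involving $z$ are $a\le z\le b$. Replace them by $a\le b$, and replace $mz$ in the objective by $m^+b-m^-a$.

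\smallskip
\noindent\emph{Toggle.} Suppose that the only inequalities involving $z$ are $a,a'\le z\le b,b'$, and that the system implies
\begin{equation}\label{eq:hyp}
b,b'\le a+1,\,a'+1.
\end{equation}
Replace these four inequalities by
\[
b,b'\le z\le a+1,\,a'+1\qquad\text{and}\qquad a,a'\le b,b',
\]
and replace $mz$ by $m^+(b+b')-m^-(a+a'+1)-mz$.

\begin{lem}\label{lem:ops}
Both operations preserve the optimal value. A maximizer of the new problem gives a maximizer of the old one as follows: keep the other variables, and give $z$ its largest admissible value if $m\ge0$ and its smallest otherwise.
\end{lem}

\begin{proof}
This is clear for an elimination. For a toggle, \eqref{eq:hyp} shows that the two systems admit the same values of the other variables. For such values, the new expression has maximum over $z$ equal to
\[
m^+\big(b+b'-\max(b,b')\big)-m^-\big(a+a'-\min(a,a')\big)=m^+\min(b,b')-m^-\max(a,a').
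\]
This is the maximum of $mz$ in the old system.
\end{proof}

In both operations, the new system does not depend on the objective. If the integer constants are bounded, the coefficients of the objective, including its constant term, are updated by a closed form of length $O(1)$. The same is true when we translate a variable by $1$ or discard an inequality implied by the others.

\subsection{Electrical transformations of plane graphs}
Let $\Gamma$ be a connected graph embedded in the sphere, with loops and multiple edges allowed. Consider the following moves at a vertex that carries no loop:
\begin{itemize}
\item \emph{leaf}: delete a vertex of degree $1$ together with its edge;
\item \emph{series}: replace a vertex of degree $2$ and its two edges by one edge;
\item \emph{star--triangle}: replace a vertex of degree $3$ and its edges by a triangular face on its neighbors.
\end{itemize}
The \emph{electrical transformations} are these three moves and their planar duals, which act on faces of degree $1$, $2$ and $3$. We use the following result of Aranguri, Chang and Fridman, which improves the quadratic bound of Feo and Provan \cite{FP}. Their statement also keeps two terminals, which we do not need.

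\begin{thm}[\cite{ACF}]\label{thm:ACF}
A connected plane graph with $M$ edges can be reduced to a single vertex by $O(M^{3/2})$ electrical transformations.
\end{thm}

\section{Theoretical results: closed forms in two dimensions}\label{sec:results}

\subsection{From cumulative functions to the distance between images}

\begin{thm}\label{thm:grid}
Let $G$ be the grid on $S_n$ with unit weights, where $n\ge1$, and let $\xi:S_n\to\R$ have zero sum. Define $D_k$ by \eqref{eq:rec} from $D_0=0$ and $D_1=\Xi$. Then
\[
\|\xi\|_G=D_{3n}(0).
\]
This is a closed form of length $O(n^3)=O(N^{3/2})$.
\end{thm}

\begin{proof}
Let $R=3n$, so that $\Lambda_R=\Lambda_n$. Take $g\in\HH_R$ and $x\in S_n$. The function $\Delta g$ vanishes outside $S_{R-1}$, so its sum over $z>x$ telescopes to
\[
g(x)+g(\tfrac R2,\tfrac R2)-g(x_1,\tfrac R2)-g(\tfrac R2,x_2)=g(x)+\tfrac R2-x_1-x_2.
\]
In the same way, its sum over $z<x$ is $g(x)+\frac R2+x_1+x_2$. Since $\xi$ has zero sum, \eqref{eq:Xi} gives $[g,\Xi]=\sum_x\xi(x)g(x)$. By Proposition \ref{prop:cond},
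\[
D_R(0)=\max_{g\in\HH_R}\sum_{x\in S_n}\xi(x)g(x).
\]
It remains to show that every Lipschitz function $u$ on $S_n$ extends to an element of $\HH_R$ after a constant is added to it.

We first choose the constant so that
\begin{equation}\label{eq:between}
|x_1+x_2|-\tfrac R2\le u(x)\le\tfrac R2-|x_1-x_2|\qquad\text{for all }x\in S_n.
\end{equation}
Write $s=x_1+x_2$ and $t=x_1-x_2$, and use primes for a second point $x'$. A suitable constant exists if $u(x)-u(x')+|t|+|s'|\le R$ for all $x,x'\in S_n$. On $S_n$ we have $|s|+|t|\le n$, and $|x-x'|_1=\max\{|s-s'|,|t-t'|\}$. Hence
\[
u(x)-u(x')+|t|+|s'|\le\max\{n+2|s'|,\;n+2|t|\}\le3n,
\]
as required.

Now let $x\in S_n$ and $y\in\Lambda_R$ with $|y|_\infty\ge R/2$. The bounds in \eqref{eq:between} respect the symmetries, so we may assume $y_1\ge R/2$. Then $b_R(y)=c_R(y_2)$ and $x_2=c_R(x_2)$. Also, \eqref{eq:between} gives $|u(x)-x_2|\le R/2-x_1$. Therefore
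\[
|u(x)-b_R(y)|\le\tfrac R2-x_1+|x_2-y_2|\le|x-y|_1 .
\]
So $u$ on $S_n$ and $b_R$ on $\{|y|_\infty\ge R/2\}$ together form a Lipschitz function. Any Lipschitz extension of it lies in $\HH_R$.

Finally, $D_k$ is only needed on $S_{R-k}$. This takes $\sum_{j<R}j^2<9n^3$ evaluations of \eqref{eq:rec}, after $O(n^2)$ additions to compute $\Xi$.
\end{proof}

\begin{exa}
Let $n=1$, and let $\xi$ take the values $a,b,c,d$ at $\alpha,\beta,-\alpha,-\beta$. On $\{-1,0,1\}^2$, with the first coordinate horizontal,
\[
\Xi=\begin{pmatrix}0&c+d&0\\ a+d&a+c&b+c\\0&a+b&0\end{pmatrix}.
\]
Then $D_2(\pm\alpha)=\max\{a+c,\pm(c-a)\}$ and $D_2(\pm\beta)=\max\{a+c,\pm(b-d)\}$. One more step gives
\[
D_3(0)=\max\{|a+c|,\,|a-c|,\,|b-d|\}=\max\{|a|+|c|,\;|b|+|d|\},
\]
which is the Kantorovich distance on the cycle of length four.
\end{exa}

\begin{rem}
Let $\mu,\nu$ be arbitrary probability measures on $[-\frac12,\frac12]^2$. Rounding to the nearest point of $n^{-1}S_n$ moves every point by at most $1/n$. Hence $D_{3n}(0)/n$, computed from the rounded measures, is within $2/n$ of the $1$-Wasserstein distance for the cost $|x-y|_1$.
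\end{rem}

\subsection{Planar graphs with integer weights}
For a face $F$ of a plane graph, let $\ell(F)$ be the total weight of its boundary walk.

\begin{thm}\label{thm:planar}
Let $G$ be a connected plane graph with positive integer weights, and let $A=\sum_F\ell(F)^2$, the outer face included. Then $\xi\mapsto\|\xi\|_G$ has a closed form of length $O(A^{3/2})$.
\end{thm}

To obtain a class of problems that is stable under electrical transformations, we allow masses on edges and faces as well. Let $\Gamma$ be a connected plane graph. Attach a real variable to each vertex $x$, edge $e$ and face $f$, and denote it by the same letter. The system $\Sigma(\Gamma)$ consists of the inequalities
\begin{align*}
f\le x\le f+1&\qquad\text{whenever $x$ is incident with $f$},\\
f,f'\le e\le x,x'&\qquad\text{whenever $e$ has sides $f,f'$ and ends $x,x'$}.
\end{align*}

\begin{lem}\label{lem:embed}
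There is a connected plane graph $\Gamma$ with at most $A$ edges, whose vertex set contains $\XX$, such that the restrictions to $\XX$ of the solutions of $\Sigma(\Gamma)$ are exactly the $1$-Lipschitz functions for $d_G$.
\end{lem}

\begin{proof}
Subdivide every edge of $G$ into edges of length $\frac12$. A face of perimeter $\ell$ is now bounded by a walk with $2\ell$ edges, where $\ell\ge2$. Glue into it a regular $2\ell$-gon tiled by $\binom\ell2$ rhombi, and give the new edges length $\frac12$. This produces a quadrangulation $Q$ of the sphere.

The tiling creates no shortcut. Indeed, it has $\ell$ ribbons of rhombi, each joining two opposite sides, and each edge crosses exactly one ribbon. Two boundary vertices that are $k\le\ell$ steps apart along the boundary are separated by $k$ ribbons. Hence $d_Q=d_G$ on $\XX$.

The graph $Q$ is bipartite. All of $\XX$ lies in one color class, which we call black. Draw in each face of $Q$ the diagonal joining its black corners. This gives a connected plane graph $\Gamma$ with $\sum_F\binom{\ell(F)}2$ edges. Its faces correspond to the white vertices, and its vertex--face incidences to the edges of $Q$.

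The inequalities $f\le x\le f+1$ read $|x-(f+\frac12)|\le\frac12$. They say that the values $x$ at black vertices and $f+\frac12$ at white vertices form a $1$-Lipschitz function on $Q$. When they hold, every edge variable has an admissible value. McShane's theorem concludes the proof.
\end{proof}

\begin{prop}\label{prop:moves}
Let $\Gamma'$ be obtained from $\Gamma$ by an electrical transformation. Then $\Sigma(\Gamma')$ is obtained from $\Sigma(\Gamma)$ by at most seven eliminations and toggles, up to renaming and translating variables and discarding implied inequalities.
\end{prop}

\begin{proof}
Negating all variables turns $\Sigma(\Gamma)$ into the system of the dual graph. It turns eliminations into eliminations, and toggles into toggles followed by a translation. So it suffices to treat the three moves at a vertex $o$.

Let $e_i$ be the edges at $o$, let $x_i$ be their other ends, and let $f_j$ be the faces around $o$. Whenever $f_j$ is a side of $e_i$, both systems contain
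\begin{equation}\label{eq:bd}
f_j\le x_i\le f_j+1.
\end{equation}
We use \eqref{eq:bd} freely, and we display only the inequalities that involve $o$ or some $e_i$. The argument is unaffected if some of the $x_i$, or some of the $f_j$, coincide.

\smallskip
\emph{Leaf.} The system is $f_1\le e_1\le o,x_1$ and $o\le f_1+1$. Eliminate $o$. The new inequality $e_1\le f_1+1$ follows from $e_1\le x_1$. Then eliminate $e_1$.

\smallskip
\emph{Series.} The system is $f_1,f_2\le e_i\le o,x_i$ for $i=1,2$, together with $o\le f_1+1,f_2+1$. Toggling $e_1$ gives
\[
x_1\le e_1\le f_1+1,f_2+1;\qquad e_2\le o\le e_1;\qquad f_1,f_2\le e_2\le x_2.
\]
Eliminate $o$, and toggle $e_2$, whose upper bounds are now $e_1$ and $x_2$. This gives
\[
x_1\le e_1\le e_2;\qquad x_2\le e_2\le f_1+1,f_2+1.
\]
Eliminate $e_1$ and toggle $e_2$ again. We obtain $f_1,f_2\le e_2-1\le x_1,x_2$, so $e_2-1$ is the variable of the new edge. In each of the three toggles, \eqref{eq:hyp} is part of the current system or of \eqref{eq:bd}.

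\smallskip
\emph{Star--triangle.} Label the faces so that $f_i$ is the one opposite to $e_i$ at $o$. Below, every inequality is meant for both choices $(j,k)=(2,3)$ and $(j,k)=(3,2)$. The initial system is
\[
\Sigma_0:\qquad f_j\le e_1\le o,x_1;\qquad o\le f_1+1,f_j+1;\qquad f_1,f_k\le e_j\le o,x_j.
\]
We toggle $e_1$, then $o$, then $e_2$ and $e_3$, then $e_1$, and finally $e_2$ and $e_3$. After implied inequalities are discarded, these five stages give
\[
\begin{array}{llll}
\Sigma_1:& x_1\le e_1\le f_j+1;& e_j\le o\le e_1,f_1+1;& f_1,f_k\le e_j\le x_j;\\[3pt]
\Sigma_2:& x_1\le e_1\le o,f_j+1;& f_1+1\le o;& o-1,f_k\le e_j\le e_1,x_j;\\[3pt]
\Sigma_3:& x_1,o-1\le e_1\le e_j;& f_1+1\le o\le x_j+1;& x_j\le e_j\le o,f_k+1;\\[3pt]
\Sigma_4:& e_1\le x_1+1;& e_1,f_1+1\le o\le x_j+1;& x_1,x_j\le e_j\le e_1,f_k+1;\\[3pt]
\Sigma_5:& x_1,x_j\le e_1;& e_1,f_1+1\le o\le x_j+1;& e_1,f_k+1\le e_j\le x_1+1,x_j+1.
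\end{array}
\]
At each stage, hypothesis \eqref{eq:hyp} follows from the previous system and \eqref{eq:bd}:
\begin{enumerate}
\item $o,x_1\le f_j+1$;
\item $e_1\le f_k+1\le e_j+1$ and $f_1\le e_j$;
\item $e_1\le o,f_k+1$, and $x_j\le f_k+1$, and $x_j\le f_1+1\le o$;
\item $e_j\le o$ and $e_j\le f_k+1\le x_1+1$;
\item $e_1\le x_1+1$, and $e_1\le o\le x_j+1$, and $f_k\le x_1,x_j$.
\end{enumerate}
Now put $f^*=e_1-1$, $e_1^*=o-1$ and $e_k^*=e_j-1$. The system $\Sigma_5$ becomes
\[
x_1,x_2,x_3\le f^*+1;\qquad f^*,f_1\le e_1^*\le x_2,x_3;\qquad f^*,f_k\le e_k^*\le x_1,x_j.
\]
These inequalities imply $f^*\le x_1,x_2,x_3$. They form the system of a triangular face $f^*$ with edges $e_1^*,e_2^*,e_3^*$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:planar}]
By Lemma \ref{lem:embed}, $\|\xi\|_G$ is the maximum of a linear objective over $\Sigma(\Gamma)$. Its coefficients are $\xi$ on $\XX$ and zero elsewhere. Fix a reduction of $\Gamma$ given by Theorem \ref{thm:ACF}; it does not depend on $\xi$. By Proposition \ref{prop:moves} and Lemma \ref{lem:ops}, each of its $O(A^{3/2})$ moves preserves the maximum and updates the objective with $O(1)$ instructions.

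At the end there are one vertex $x$ and one face $f$, subject to $f\le x\le f+1$. As the maximum is finite, the objective has the form $c+m(x-f)$. Therefore $\|\xi\|_G=c+m^+$.
\end{proof}

\subsection{The quadratic Wasserstein distance between images}
In this subsection the pixels are $\XX=\{0,\dots,n\}^2$, and $\Pi(\mu,\nu)$ is the set of transport plans. Let
\[
W_2^2(\mu,\nu)=\min_{\gamma\in\Pi(\mu,\nu)}\sum_{x,y}|x-y|_2^2\,\gamma(x,y),\qquad C=\max_{\gamma\in\Pi(\mu,\nu)}\sum_{x,y}\langle x,y\rangle\,\gamma(x,y),
\]
so that $W_2^2=\sum_x(\mu+\nu)(x)|x|_2^2-2C$.

Let $\widehat G$ be the unit grid on $\{0,\dots,n^2\}^2$. We repeat each row of $\mu$ along a horizontal line of $\widehat G$, and each column of $\nu$ along a vertical line, with compensating masses at the crossings:
\begin{align*}
\zeta={}&\sum_{(a,j)\in\XX}\mu(a,j)\Big(\sum_{i=0}^{n-1}\delta_{(ni+a,\,nj)}-\sum_{i=1}^{n-1}\delta_{(ni,\,nj)}\Big)\\
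&-\sum_{(i,b)\in\XX}\nu(i,b)\Big(\sum_{j=0}^{n-1}\delta_{(ni,\,nj+b)}-\sum_{j=1}^{n-1}\delta_{(ni,\,nj)}\Big).
\end{align*}
The function $\zeta$ has zero sum.

\begin{thm}\label{thm:quad}
For all probability measures $\mu,\nu$ on $\XX$,
\[
W_2^2(\mu,\nu)=\|\zeta\|_{\widehat G}-\sum_{x\in\XX}(\mu+\nu)(x)\big(x_1(n-x_1)+x_2(n-x_2)\big).
\]
By Theorem \ref{thm:grid}, $W_2^2$ thus has a closed form of length $O(n^6)=O(N^3)$.
\end{thm}

We first express $C$ through nearest-neighbor increments only. For $\psi:\XX\to\R$, write $\partial_1\psi(i,j)=\psi(i+1,j)-\psi(i,j)$ and $\partial_2\psi(i,j)=\psi(i,j+1)-\psi(i,j)$. Let $\Psi$ be the set of functions with $0\le\partial_1\psi\le n$ and $-n\le\partial_2\psi\le0$. Define
\begin{align*}
J(\psi)={}&\sum_{a,j}\mu(a,j)\max_i\{ai-\psi(i,j)\}+\sum_{i,b}\nu(i,b)\max_j\{bj+\psi(i,j)\},\\
L(\psi)={}&\sum_{a,j}\mu(a,j)\Big(-\psi(0,j)+\sum_{i<n}\big(a-\partial_1\psi(i,j)\big)^+\Big)\\
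&+\sum_{i,b}\nu(i,b)\Big(\psi(i,0)+\sum_{j<n}\big(b+\partial_2\psi(i,j)\big)^+\Big).
\end{align*}
The functional $J$ is the dual objective for the network of \cite{ABGV}.

\begin{lem}\label{lem:local}
For every $\psi$ we have $C\le J(\psi)\le L(\psi)$. Moreover, $C=\min_{\psi\in\Psi}L(\psi)$.
\end{lem}

\begin{proof}
The first inequality follows by integrating
\begin{equation}\label{eq:split}
\langle(a,j),(i,b)\rangle=\big(ai-\psi(i,j)\big)+\big(bj+\psi(i,j)\big)
\end{equation}
against a plan. For the second, the maximum of a finite sequence is at most its first term plus the sum of its positive increments. Equality holds when the sequence is concave.

By Kantorovich duality, there is $\chi:\XX\to\R$ such that $C=\sum\mu\varphi+\sum\nu\chi$, where
\[
\varphi(x)=\max_{y\in\XX}\{\langle x,y\rangle-\chi(y)\}.
\]
This formula defines a convex function on the whole square $[0,n]^2$, with slopes in $[0,n]$ in each coordinate. Consider its partial Legendre transform
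\[
\psi(i,t)=\max_{s\in[0,n]}\{si-\varphi(s,t)\}.
\]
It is convex in $i$ with slopes in $[0,n]$. As a partial maximum of a concave function of $(s,t)$, it is concave in $t$, with slopes in $[-n,0]$. Hence $\psi\in\Psi$ and $L(\psi)=J(\psi)$. The definitions give $ai-\psi(i,j)\le\varphi(a,j)$ and $bj+\psi(i,j)\le\chi(i,b)$. So $J(\psi)\le C$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:quad}]
Let $u$ be Lipschitz on $\widehat G$, and define $\psi$ by
\begin{equation}\label{eq:upsi}
u(ni,nj)=2\psi(i,j)-ni+nj.
\end{equation}
Then $\psi\in\Psi$. Comparing $u$ with its values at two consecutive crossings gives, for $0\le a,b\le n$,
\begin{equation}\label{eq:tents}
\begin{aligned}
u(ni+a,nj)&\le u(ni,nj)+a-2\big(a-\partial_1\psi(i,j)\big)^+,\\
u(ni,nj+b)&\ge u(ni,nj)-b+2\big(b+\partial_2\psi(i,j)\big)^+.
\end{aligned}
\end{equation}
Inserting these bounds in the definition of $\zeta$ yields
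\begin{equation}\label{eq:upper}
\sum_y\zeta(y)u(y)\le n\sum_{x\in\XX}(\mu+\nu)(x)(x_1+x_2)-2L(\psi).
\end{equation}

Conversely, let $\psi\in\Psi$. Define $u$ on the lines $y_1\in n\Z$ and $y_2\in n\Z$ by \eqref{eq:upsi} and by equality in \eqref{eq:tents}. This is consistent at the crossings, and $u$ is Lipschitz along each line.

The lines cut $\widehat G$ into blocks of side $n$. Consider the difference between the values of $u$ at facing points on two opposite sides of a block. It is monotone along the side, because $a\mapsto(a-s)^+-(a-s')^+$ is monotone for all $s,s'$. At both ends of the side it lies in $[-n,n]$, so it does throughout. Any two points on the lines are joined by a shortest path made of pieces of lines and straight crossings of blocks. Hence $u$ is Lipschitz on the union of the lines. It extends to $\widehat G$, with equality in \eqref{eq:upper}.

By Lemma \ref{lem:local}, $\|\zeta\|_{\widehat G}=n\sum_x(\mu+\nu)(x)(x_1+x_2)-2C$. The theorem follows from the relation between $W_2^2$ and $C$.
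\end{proof}

\section{Algorithms and their properties}\label{sec:algo}

\subsection{A Kantorovich potential and an optimal spanning tree}\label{sec:tree}
Potentials and trees do not depend continuously on the measures, so computing them requires comparisons.

On the grid, the proof of Theorem \ref{thm:grid} shows that the function $h_{3n}$ given by \eqref{eq:back} restricts to a Kantorovich potential on $S_n$. It is determined by the signs of the quantities $\Delta D_k$, just as the potential in \cite{BF} is determined by the signs of the cumulative imbalances along an optimal tree. In the setting of Theorem \ref{thm:planar}, a potential is obtained by undoing the operations as in Lemma \ref{lem:ops}. In both cases the cost is proportional to the length of the closed form.

The passage from a potential to a tree uses the planar duality between flows and shortest paths, as in \cite{MN}.

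\begin{prop}\label{prop:tree}
Given a Kantorovich potential $u$ on a plane graph $G$, a spanning tree $T$ with $\|\xi\|_T=\|\xi\|_G$ can be found in $O(N^{3/2})$ operations.
\end{prop}

\begin{proof}
A flow is an antisymmetric function $\phi$ on oriented edges with divergence $\xi$. The least possible cost $\sum_e w(e)|\phi(e)|$ is $\|\xi\|_G$. Call an oriented edge $(x,y)$ \emph{slack} if $u(x)-u(y)<w(x,y)$. By complementary slackness, a flow is optimal exactly when it is nonpositive on every slack oriented edge.

Fix one flow $\phi_0$. Every flow can be written as $\phi(x,y)=\phi_0(x,y)+\theta(F)-\theta(F')$, where $\theta$ is a function on faces and $F,F'$ are the faces to the left and right of $(x,y)$. For each slack $(x,y)$, draw a dual arc from $F'$ to $F$ of length $-\phi_0(x,y)$. An optimal flow exists, so this dual network has no negative cycle.

The dual network is strongly connected. Otherwise some nonempty proper set of faces has no outgoing arc. Its oriented boundary then contains a cycle without slack edges, along which $u$ strictly decreases. This is impossible.

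Take for $\theta$ the shortest-path distances from one face. They are computed, together with a shortest-path tree, in $O(N^{3/2})$ operations \cite{LRT}. The resulting flow is optimal, and it vanishes on the edges dual to this tree. The remaining edges form a spanning tree $T$ of $G$. Since the flow on a tree is unique, $\|\xi\|_T=\|\xi\|_G$.
\end{proof}

For images, the minimization over spanning trees studied in \cite{BF} is therefore solved deterministically in $O(p^3)$ operations, for all real masses. Algorithm 1 of \cite{BF} then turns the tree into an optimal plan.

\subsection{The quadratic cost in almost-linear time}
If branching is allowed, Lemma \ref{lem:local} can be used directly on the original grid. We combine it with successive piecewise linear approximations, in the spirit of \cite{HoS}. We also use the theorem of Chen et al.\ \cite{CKL}: a minimum-cost flow problem with $M$ arcs and polynomially bounded integer data can be solved exactly, together with its dual, in time $M^{1+o(1)}$ with high probability.

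\begin{cor}\label{cor:fast}
Let $\mu,\nu$ be probability measures on a square grid with $N$ pixels. Suppose that all masses are multiples of $1/U$, where $U\le N^{O(1)}$ is an integer. Then $W_2^2(\mu,\nu)$ and an optimal plan can be computed exactly in time $N^{1+o(1)}$, with high probability.
\end{cor}

\begin{proof}
The functional $UL$ is a linear function of $\psi$ plus a sum $\sum_e\kappa_e(\partial_e\psi)$ over the edges of the grid, where $\partial_e\psi$ is the increment along $e$. Each $\kappa_e$ is convex and piecewise linear on an interval of length $n$. It has integer breakpoints and takes integer values at integers. It depends only on the row or column of $e$, so all these values can be tabulated in $O(N)$ operations.

Minimizing such a functional is the linear programming dual of a minimum-cost flow problem. That problem has $O(1)$ arcs per breakpoint, with costs given by the breakpoints and capacities given by the changes of slope. In particular, there is an integer minimizer $\psi^*$.

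Let $\psi\in\Psi$ be integer-valued. Let $\tilde\kappa_e$ be the linear interpolation of $\kappa_e$ at those points $\partial_e\psi+s$, with $s\in\{0,\pm1,\pm2,\pm4,\dots\}$, that lie in its interval. Set $\tilde\kappa_e=+\infty$ beyond the extreme points. This defines a functional $\tilde L\ge L$ with $O(N\log N)$ breakpoints. Its slopes become integers after multiplication by $U$ and by a power of two at most $n$. An integer minimizer $\psi'$ of $\tilde L$ can thus be found in time $N^{1+o(1)}$.

Let $g(s)=\kappa_e(\partial_e\psi+s)-\kappa_e(\partial_e\psi)$, and define $\tilde g$ from $\tilde\kappa_e$ in the same way. Put $t=\partial_e(\psi^*-\psi)$. If $t\ne0$, there is an interpolation point $s$ of the same sign with $|t|/2\le|s|\le|t|$. By convexity,
\[
\tilde g(t/2)\le\frac t{2s}\,\tilde g(s)=\frac t{2s}\,g(s)\le\frac12\,g(t).
\]
Summing over the edges gives
\[
L(\psi')\le\tilde L\big(\tfrac12(\psi+\psi^*)\big)\le\tfrac12\big(L(\psi)+C\big).
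\]
So each round at least halves the gap $L-C$. The gap is a multiple of $1/U$, and it is at most $2n^2$ at $\psi=0$. After $O(\log N)$ rounds we reach $\psi$ with $L(\psi)=J(\psi)=C$, which gives $W_2^2$.

To find a plan, take three copies of $\XX$. Draw an arc from $(a,j)$ in the first copy to $(i,j)$ in the second when $i$ attains the first maximum in $J(\psi)$. Draw an arc from $(i,j)$ to $(i,b)$ in the third copy when $j$ attains the second maximum. By \eqref{eq:split}, a plan is optimal exactly when it is carried by pairs joined by a path in this network.

For fixed $j$, two arcs with indices $(a,i)$ and $(a',i')$ satisfy $(a-a')(i-i')\ge0$. There are thus at most $2n+1$ of them, and they can be read off the lower convex hull of $\psi(\cdot,j)$. The same holds for the second layer of arcs, with $i$ fixed. The network therefore has $O(N)$ arcs. It carries a flow from $\mu$ to $\nu$ because an optimal plan exists, and one more flow computation finds such a flow. Pairing incoming and outgoing mass greedily at each middle vertex gives an optimal plan with $O(N)$ nonzero entries.
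\end{proof}

\section{Conclusion and perspectives}\label{sec:concl}

The description of OT by cumulative functions extends from the line and from trees to images. The absolute value in \eqref{eq:tree} is replaced by the recurrence \eqref{eq:rec}, and the potential is again read from signs. The underlying local operation gives closed forms on all planar graphs with integer weights, and also for the quadratic cost between images.

The length in Theorem \ref{thm:planar} grows with the numerical size of the weights, so the theorem does not cover arbitrary real weights. Our arguments use planarity throughout, and we know of no comparable recurrence for three-dimensional images. We also do not know whether the exponents $3/2$ and $3$ in Theorems \ref{thm:grid} and \ref{thm:quad} can be lowered. Finally, our results bypass the annealing algorithm of \cite{BF} and leave its rate of convergence open.

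\end{document}
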